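\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{\mathcal{P}}}
\newcommand{\bQ}{\boldsymbol{\mathcal{Q}}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ts}{\Theta^{\star}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\Td}{\Theta_{\mathrm{det}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
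\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Simple Analysis of Decentralized SGD:\\ A Moving Reference Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-asymptotic bound of Versini, Mangold and Dieuleveut for the local iterates of Decentralized Stochastic Gradient Descent (DSGD) with constant step size. We compare the iterates with a reference point that moves around the optimum by an explicit linear recursion. The distance to this point is controlled by the one-step argument for ordinary SGD, with the noise variance divided by the number of clients, and the theorem follows by summing a geometric series. The proof fits on one page. It uses no fixed point, stationary distribution, Taylor expansion or recursion for the consensus error. It also gives a stronger statement, with explicit constants, only two moments of the noise, and a range of step sizes that does not depend on the network.
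\end{abstract}

\section{INTRODUCTION}

In decentralized learning, clients train a common model by communicating along the edges of a graph. The basic method is Decentralized Stochastic Gradient Descent (DSGD), which alternates a local gradient step with an average over neighbors \citep{nedic2009,lian2017}. A central question is whether a client benefits from the samples of the whole network, although it only hears from a few other clients.

\citet{versini2026} answer this question for smooth, strongly convex objectives. Their Theorem~4.6 bounds the mean squared error of the \emph{local} iterates at every time. The term of first order in the step size has linear speed-up in the number of clients, and the graph enters only at second order. Their proof constructs the fixed point of the noiseless algorithm and imports a bound on its bias from \citet{larsson2025}. It then proves ergodicity in Wasserstein distance, bounds the second and fourth stationary moments, linearizes the gradients, and studies two covariance equations. The classical route to bounds of this type couples a recursion for the network average with a recursion for the consensus error \citep{koloskova2020,pu2022,takezawa2026}. Each error feeds the other, and the step size must be small compared with the spectral gap to close the loop.

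In this work, we show that one recursion suffices. We subtract from the iterates the response of the network to the gradients \emph{at the optimum}, centered across clients. This response does not depend on the iterates, so its size can be computed directly. For what remains, we only need that averaging does not increase norms. The idea of a reference point built from gradients at the optimum is due to \citet{mishchenko2020}, who used it for random reshuffling. Our handling of the shifted sequence follows perturbed iterate analysis \citep{mania2017,stich2019}. What we add is the choice of reference point for DSGD, which we have not seen in earlier work. Our contributions are the following:
\begin{itemize}
\item In Section~\ref{sec:reference}, we define the reference point, bound its distance to the optimum, and show that DSGD contracts towards it.
\item In Section~\ref{sec:stochastic}, we deduce Theorem~4.6 of \citet{versini2026} in full, under weaker assumptions and with fewer terms. The complete proof is in Appendix~\ref{app:main} and uses no result from the works cited above.
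\item As a complement, we give a short derivation of their expansions of the stationary variance and stochastic bias. The proof of the theorem does not use these.
\end{itemize}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm, and $\norm{X}_{L^2}=(\E\norm{X}^2)^{1/2}$. The symbols $\otimes$, $\dagger$ and $\mathbf 1$ stand for the Kronecker product, the pseudo-inverse and the all-ones vector. By Young's inequality we mean $2\ip{x}{y}\le c\norm{x}^2+\norm{y}^2/c$ for $c>0$.

\section{PROBLEM SETTING}

\paragraph{Decentralized Learning.}
We keep the notation of \citet{versini2026}. Each of $m\ge2$ clients holds a function $f_k:\R^d\to\R$, and $\ts$ minimizes $f=\frac1m\sum_k f_k$. For $\Theta=(\theta^{(1)},\dots,\theta^{(m)})\in\R^{md}$, let $\nabla F(\Theta)$ stack the gradients $\nabla f_k(\theta^{(k)})$, and let $\varepsilon_t(\Theta)$ stack the noises $\varepsilon_t^{(k)}(\theta^{(k)})$. Given a communication matrix $W\in\R^{m\times m}$, a step size $\gamma>0$ and any $\Theta_0\in\R^{md}$, the algorithm is
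\begin{equation}\label{eq:dsgd}
\Theta_{t+1}=\bW\big(\Theta_t-\gamma\nabla F(\Theta_t;\varepsilon_{t+1})\big),
\qquad \nabla F(\Theta;\varepsilon_t):=\nabla F(\Theta)+\varepsilon_t(\Theta),
\tag{DSGD}
\end{equation}
where $\bW=W\otimes\Id$. The target is $\Ts=\mathbf 1\otimes\ts$, and heterogeneity is measured by $\zeta_\star=\norm{\nabla F(\Ts)}$. The projections on consensus and disagreement are $\bP=\frac1m\mathbf 1\mathbf 1^\top\otimes\Id$ and $\bQ=\bI-\bP$.

\paragraph{Assumptions.}
We use four assumptions.

\begin{assumption}[Regularity]\label{a:f}
Each $f_k$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$.
\end{assumption}

\begin{assumption}[Network]\label{a:W}
$W$ is symmetric and stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m\ge-1$. We set
\[
\rho=\max_{i\ge2}|\lambda_i|,\qquad
\Lambda=2\norm{(\Id-W)^\dagger W}=\max_{i\ge2}\frac{2|\lambda_i|}{1-\lambda_i}.
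\]
\end{assumption}

\begin{assumption}[Zero-mean noise]\label{a:noise}
The random maps $\varepsilon_t$ are i.i.d., $\E\,\varepsilon_t(\Theta)=0$ for every $\Theta$, and $\varepsilon_t^{(1)},\dots,\varepsilon_t^{(m)}$ are independent.
\end{assumption}

\begin{assumption}[Co-coercivity, $p$ moments]\label{a:coco}
We have $\E\norm{\varepsilon_t(\Ts)}^p\le\tau_p^p$ and, almost surely, for all $\Theta,\Theta'$,
\[
\norm{\nabla F(\Theta;\varepsilon_t)-\nabla F(\Theta';\varepsilon_t)}^2
\le L\ip{\nabla F(\Theta;\varepsilon_t)-\nabla F(\Theta';\varepsilon_t)}{\Theta-\Theta'}.
\]
\end{assumption}

All four are among the hypotheses of Theorem~4.6 of \citet{versini2026}. That theorem takes $p=4$. It also asks for four derivatives of the $f_k$, a bound $K_3$ on the third, and a smooth noise covariance. We take $p=2$ and need none of these further conditions. If $\rho=1$, we read $\rho^2/(1-\rho^2)$ as $+\infty$, with $0\cdot\infty=0$.

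\section{MOVING REFERENCE POINT}\label{sec:reference}

In this section, we separate the effect of the network from the optimization dynamics. Define the error, the stochastic gradient at the optimum, and the gradient increment by
\[
X_t=\Theta_t-\Ts,\qquad g_t=\nabla F(\Ts;\varepsilon_t),\qquad D_{t+1}=\nabla F(\Theta_t;\varepsilon_{t+1})-g_{t+1}.
\]
Since $\bW\Ts=\Ts$, the algorithm reads
\begin{equation}\label{eq:X}
X_{t+1}=\bW(X_t-\gamma D_{t+1}-\gamma g_{t+1}).
\end{equation}
The consensus part $\bP g_{t+1}$ of the last term is the noise of centralized mini-batch SGD. The disagreement part $\bQ g_{t+1}$ is the obstacle: it is not centered, and its variance is not divided by $m$. We therefore collect it in a separate sequence,
\begin{equation}\label{eq:Z}
Z_0=0,\qquad Z_{t+1}=\bW(Z_t-\gamma\bQ g_{t+1}).
\end{equation}
The reference point is $\Ts+Z_t$, and the error relative to it is $Y_t=X_t-Z_t$. Subtracting \eqref{eq:Z} from \eqref{eq:X} gives
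\begin{equation}\label{eq:Y}
Y_{t+1}=\bW(Y_t-\gamma D_{t+1}-\gamma\bP g_{t+1}).
\end{equation}

\paragraph{Distance to the Optimum.}
The recursion \eqref{eq:Z} is linear with i.i.d.\ inputs, so two geometric sums bound its second moment.

\begin{lemma}\label{lem:Z}
Assume \ref{a:f}--\ref{a:coco} with $p=2$. For all $t\ge0$,
\[
\E\norm{Z_t}^2\le\gamma^2V,\qquad\text{where}\quad V:=\Lambda^2\zeta_\star^2+\frac{\rho^2}{1-\rho^2}\,\tau_2^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:main}, and it is the only step where connectivity matters. Without noise, and if $\rho<1$, $Z_t$ tends to $-\gamma(\bI-\bW)^\dagger\bW\nabla F(\Ts)$. This is the first-order disagreement found by \citet[Proposition~3.6]{versini2026} for the deterministic algorithm.

\paragraph{Contraction.}
Up to the factor $\bW$, which has norm one, \eqref{eq:Y} is an SGD step whose gradient is evaluated at a point shifted by $Z_t$.

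\begin{lemma}\label{lem:Y}
Assume \ref{a:f}--\ref{a:coco} with $p=2$, and let $\gamma\le1/(8L)$. For all $t\ge0$,
\[
\E\norm{Y_{t+1}}^2\le(1-\gamma\mu)\,\E\norm{Y_t}^2+\frac{2\gamma^2\tau_2^2}{m}+7\gamma L\,\E\norm{Z_t}^2 .
\]
\end{lemma}

We prove this in Appendix~\ref{app:main} by dropping $\bW$, expanding the square, and absorbing the shift with Young's inequality.

\section{STOCHASTIC ALGORITHM}\label{sec:stochastic}

\paragraph{Non-Asymptotic Bounds.}
Inserting Lemma~\ref{lem:Z} in Lemma~\ref{lem:Y} and iterating gives the main result.

\begin{theorem}\label{thm:main}
Assume \ref{a:f}--\ref{a:coco} with $p=2$, and let $\gamma\le1/(8L)$. For all $t\ge0$,
\[
\E\norm{\Theta_t-\Ts}^2\le
2(1-\gamma\mu)^t\norm{\Theta_0-\Ts}^2+\frac{4\gamma\tau_2^2}{\mu m}
+16\gamma^2\,\frac L\mu\Big(\Lambda^2\zeta_\star^2+\frac{\rho^2}{1-\rho^2}\,\tau_2^2\Big).
\]
\end{theorem}

A term-by-term comparison recovers the original statement, with $16$ as its absolute constant.

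\begin{corollary}[Theorem~4.6 of \citealp{versini2026}]\label{cor:source}
Assume \ref{a:f}--\ref{a:coco} with $p=4$, let $K_3\ge0$, and let $\gamma\le\min(\frac1{\Lambda L},\frac1{10L})$. For all $t\ge0$,
\begin{align*}
\tfrac1{16}\,\E\norm{\Theta_t-\Ts}^2
&\le(1-\gamma\mu)^t\psi_0+\gamma\frac{\tau_2^2}{\mu m}+\gamma^{3/2}\frac{K_3B^{3/2}}{\mu m}\\
&\quad+\gamma^2\Big(\frac{L^2\Lambda^2}{\mu^2}\zeta_\star^2+\frac{LB\rho^2}{1-\rho^2}+\frac{\rho^2}{1-\rho^2}\tau_2^2\Big)\\
&\quad+\gamma^{5/2}\frac{\rho^2}{1-\rho^2}\big(K_3B^{3/2}+\gamma^{3/2}K_3^2B^2\big),
\end{align*}
where $B=\frac1\mu\big(\tau_4^2+\gamma^2\frac{L^4}{\mu^2}\Lambda^2\zeta_\star^2\big)$ and
$\psi_0=\norm{\Theta_0-\Ts}^2+\frac{\gamma^2L^2\Lambda^2}{\mu^2}\zeta_\star^2+\frac\gamma\mu\big(\tau_2^2+\gamma^2\frac{4L^4}{\mu^2}\Lambda^2\zeta_\star^2\big)$.
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. We comment on three features of Theorem~\ref{thm:main}.

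\emph{Linear speed-up.} The error and $\tau_2^2$ are both sums over clients. With $\bar\sigma^2=\tau_2^2/m$, the average error of a local iterate has first-order term $4\gamma\bar\sigma^2/(\mu m)$, whatever the graph. The terms in $K_3$ are not needed.

\emph{Step size and heterogeneity.} The condition $\gamma\le1/(\Lambda L)$ disappears, and the factor $L^2/\mu^2$ in front of $\zeta_\star^2$ becomes $L/\mu$.

\emph{Role of the spectrum.} Suppose that each client's noise has variance at most $\sigma^2$ at $\ts$. Independence gives $\E\norm{\bW^s\bQ\,\varepsilon_1(\Ts)}^2\le\sigma^2\sum_{i\ge2}\lambda_i^{2s}$. Using this in \eqref{eq:Zmoment} below replaces $\tau_2^2\rho^2/(1-\rho^2)$ by $\sigma^2\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$. This is the dependence that \citet{takezawa2026} obtained for the network average.

\paragraph{Variance and Bias of DSGD.}
We now turn to the stationary regime, which played no part above. For twice differentiable $f$, let $\bar A=\nabla^2f(\ts)$, let $\bJ$ be the inverse of the map $S\mapsto\bar AS+S\bar A$, and let $\cC=\frac1m\sum_k\E[\varepsilon_1^{(k)}(\ts)\varepsilon_1^{(k)}(\ts)^\top]$. The next statement corresponds to Propositions~4.2 and~4.5 of \citet{versini2026}.

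\begin{proposition}\label{prop:stat}
Assume \ref{a:f}--\ref{a:coco} with $p=4$ and $\rho<1$, and that each $f_k$ is four times differentiable with bounded third derivative. For $\gamma\le1/(8L)$, the noiseless algorithm has a unique fixed point $\Td$, and DSGD has a unique stationary law $\pi_\gamma$ with finite second moment. Let $u_1,\dots,u_m$ be the blocks of $\Theta-\Td$, where $\Theta\sim\pi_\gamma$. As $\gamma\to0$, for all $k,\ell$,
\[
\E[u_ku_\ell^\top]=\frac\gamma m\bJ\cC+\cO(\gamma^{3/2}),\qquad
\E[u_k]=-\frac{\gamma}{2m}\bar A^{-1}\nabla^3f(\ts)\bJ\cC+\cO(\gamma^{3/2}).
\]
\end{proposition}

The proof, in Appendix~\ref{app:stat}, applies the single-client argument of \citet{dieuleveut2020} to the network average. The original propositions do not state the condition $\rho<1$, but it cannot be dropped. Take $m=2$, $d=1$, $f_k(\theta)=\theta^2/2$, additive noise of variance one, and the matrix $W$ that swaps the two clients. Then $\E[u_k^2]=\gamma/(2-\gamma)$, whereas the formula predicts $\gamma/4$.

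\section{CONCLUSION}

We proved the non-asymptotic bound for the local iterates of DSGD by a change of reference point. The cost of decentralization is carried by one linear sequence, and the rest is the usual analysis of SGD. The Markov chain viewpoint remains the natural tool for exact expansions at stationarity, but the convergence bound and its linear speed-up do not require it.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

After a comparison with earlier proofs, Appendix~\ref{app:main} proves the two lemmas, Theorem~\ref{thm:main} and Corollary~\ref{cor:source}. Appendix~\ref{app:stat} proves the complementary Proposition~\ref{prop:stat}.

\section*{Additional Related Work}

\paragraph{Average and Consensus Recursions.}
The orders of magnitude in Theorem~\ref{thm:main}, including the factor $L/\mu$, appear in the rates of \citet{koloskova2020}. Those rates concern the network average, for step sizes of order at most $(1-\rho)/L$, and they also cover changing graphs, which we do not treat. \citet{takezawa2026} sharpen the noise term in the consensus estimate. \citet{pu2022} study coupled recursions for decreasing step sizes. \citet{yuan2020} bound the limiting error of the local iterates for small step sizes, with a factor $L^2/\mu^2$ in both network terms. In our proof, $Z_t$ replaces the consensus error. Since it receives no feedback from the iterates, there is no coupled system to solve.

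\paragraph{Fixed-Point Analyses.}
\citet{vogels2023} allow step sizes that do not shrink with the spectral gap. They use a Lyapunov function built from graph-dependent norms, and bound the distance from a fixed point to the optimum separately. \citet{larsson2025} give an elementary contraction analysis around the fixed point. Their theorem on noisy contractions sees the noise only through its total variance, so it does not by itself give the factor $1/m$ on a general graph.

\paragraph{Stationary Analyses.}
That the limiting mean squared error is independent of the graph at first order is known from the literature on diffusion strategies \citep{sayed2014,yuan2020}. \citet{versini2026} expand the full covariance and the bias. Two steps in their proof of Theorem~4.6 appear to need further argument. Their consensus recursion omits a cross term that is present when the local Hessians differ. They also bound the operator norm of the covariance, whereas the mean squared error is its trace. Corollary~\ref{cor:source} confirms their statement without either step.

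\paragraph{Auxiliary Sequences.}
Splitting the stochastic gradient at the optimum and using co-coercivity is the standard argument for SGD \citep{bach2011,needell2016}. \citet{mishchenko2020} shift the optimum by partial sums of gradients along an epoch, and \eqref{eq:Z} is an analogue in which the sums are filtered by the network. The two uses of Young's inequality in Lemma~\ref{lem:Y} parallel those in the error-feedback analysis of \citet{stich2019}.

\section{NON-ASYMPTOTIC ANALYSIS}\label{app:main}

By \ref{a:coco} and the Cauchy--Schwarz inequality, $\norm{D_{t+1}}\le L\norm{X_t}$. By induction, all the vectors below are therefore square integrable.

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
Unrolling \eqref{eq:Z} gives $Z_t=-\gamma\sum_{s=1}^t\bW^s\bQ\,g_{t+1-s}$. The $g_s$ are i.i.d.\ with mean $\nabla F(\Ts)$, so
\begin{equation}\label{eq:Zmoment}
\E\norm{Z_t}^2=\gamma^2\Big\lVert\sum_{s=1}^t\bW^s\bQ\,\nabla F(\Ts)\Big\rVert^2+\gamma^2\sum_{s=1}^t\E\norm{\bW^s\bQ\,\varepsilon_1(\Ts)}^2 .
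\end{equation}
The symmetric matrix $\sum_{s=1}^t\bW^s\bQ$ has eigenvalues $0$ and $\lambda_i(1-\lambda_i^t)/(1-\lambda_i)$ for $i\ge2$, so its norm is at most $\Lambda$. Moreover, $\norm{\bW^s\bQ}=\rho^s$. Hence $\E\norm{Z_t}^2\le\gamma^2\Lambda^2\zeta_\star^2+\gamma^2\tau_2^2\sum_{s\ge1}\rho^{2s}=\gamma^2V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Y}]
Write $D=D_{t+1}$, $g=g_{t+1}$ and $a=\E\ip{X_t}{D}$. The noise $\varepsilon_{t+1}$ is centered and independent of $(X_t,Z_t)$, so $a=\E\ip{X_t}{\nabla F(\Theta_t)-\nabla F(\Ts)}$. Strong convexity and co-coercivity give, respectively,
\begin{equation}\label{eq:a}
\mu\,\E\norm{X_t}^2\le a,\qquad \E\norm{D}^2\le La .
\end{equation}
Since $\sum_k\nabla f_k(\ts)=0$, we have $\bP g=\bP\varepsilon_{t+1}(\Ts)$. Thus $\E\ip{Y_t}{\bP g}=0$ and, the clients being independent,
\[
\E\norm{\bP g}^2=\frac1m\,\E\Big\lVert\sum_{k=1}^m\varepsilon_{t+1}^{(k)}(\ts)\Big\rVert^2\le\frac{\tau_2^2}{m}.
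\]
Now use $\norm{\bW}=1$ in \eqref{eq:Y} and expand the square, with $Y_t=X_t-Z_t$:
\begin{align*}
\E\norm{Y_{t+1}}^2
&\le\E\norm{Y_t}^2-2\gamma a+2\gamma\,\E\ip{Z_t}{D}+2\gamma^2\,\E\norm{D}^2+2\gamma^2\tau_2^2/m\\
&\le\E\norm{Y_t}^2-\tfrac32\gamma a+4\gamma L\,\E\norm{Z_t}^2+2\gamma^2\tau_2^2/m .
\end{align*}
The second line uses $2\ip{Z_t}{D}\le4L\norm{Z_t}^2+\frac1{4L}\norm{D}^2$, then $2\gamma\le\frac1{4L}$ and \eqref{eq:a}. Finally, $\norm{Y_t}^2\le\frac32\norm{X_t}^2+3\norm{Z_t}^2$ and \eqref{eq:a} give $\frac32a\ge\mu\,\E\norm{Y_t}^2-3\mu\,\E\norm{Z_t}^2$. Substituting this and using $\mu\le L$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $Y_0=X_0$ and $\sum_{s\ge0}(1-\gamma\mu)^s=1/(\gamma\mu)$, so the two lemmas give
\[
\E\norm{Y_t}^2\le(1-\gamma\mu)^t\norm{X_0}^2+\frac{2\gamma\tau_2^2}{\mu m}+7\,\frac L\mu\,\gamma^2V .
\]
We conclude with $\norm{X_t}^2\le2\norm{Y_t}^2+2\norm{Z_t}^2$, Lemma~\ref{lem:Z} and $1\le L/\mu$.
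\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
By Jensen's inequality, Theorem~\ref{thm:main} applies with $\min(\tau_2,\tau_4)$ in place of $\tau_2$. We have $\norm{\Theta_0-\Ts}^2\le\psi_0$, $L/\mu\le L^2/\mu^2$ and $L\tau_4^2/\mu\le LB$. The remaining terms of the claimed bound are nonnegative.
\end{proof}

\section{VARIANCE AND BIAS AT STATIONARITY}\label{app:stat}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
The constant $c$ and the constants in $\cO(\cdot)$ do not depend on $\gamma$ or $t$.

\textbf{Stationary law.}
We use the same coupling as \citet{dieuleveut2020} and \citet{versini2026}. For two runs driven by the same noise, expanding the square and arguing as in \eqref{eq:a} gives $\E\norm{\Theta_1-\Theta_1'}^2\le(1-\gamma\mu)\E\norm{\Theta_0-\Theta_0'}^2$. The laws with finite second moment form a complete space for the $2$-Wasserstein distance, and convergence in that space implies weak convergence \citep[Chapter~6]{villani2009}. Banach's fixed-point theorem gives $\pi_\gamma$ and convergence to it. By Jensen's inequality, the noiseless algorithm also satisfies \ref{a:coco}. It therefore has a unique fixed point $\Td$, and Theorem~\ref{thm:main} with $\tau_2=0$ gives $\norm{\Td-\Ts}=\cO(\gamma)$.

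\textbf{Fourth moment.}
Let $U_t=\Theta_t-\Td$ and $G_{t+1}=\nabla F(\Theta_t;\varepsilon_{t+1})-\nabla F(\Td)$, so that
\begin{equation}\label{eq:U}
U_{t+1}=\bW(U_t-\gamma G_{t+1}).
\end{equation}
We have $\E[\ip{U_t}{G_{t+1}}\mid\Theta_t]\ge\mu\norm{U_t}^2$ and $\norm{G_{t+1}}\le L\norm{U_t}+\norm{\varepsilon_{t+1}(\Td)}$. The last term has fourth moment $\cO(1)$, because $\varepsilon_{t+1}$ is $2L$-Lipschitz. Apply
\[
\norm{x-y}^4\le\norm{x}^4-4\norm{x}^2\ip{x}{y}+8\norm{x}^2\norm{y}^2+3\norm{y}^4
\]
with $x=U_t$ and $y=\gamma G_{t+1}$. For small $\gamma$, the moment $q_t=\E\norm{U_t}^4$ then satisfies
\[
q_{t+1}\le(1-4\gamma\mu+c\gamma^2)q_t+c\gamma^2q_t^{1/2}+c\gamma^4\le(1-\gamma\mu)q_t+\cO(\gamma^3),
\]
by Young's inequality. Starting from $U_0=0$ gives $q_t=\cO(\gamma^2)$, and this bound passes to the weak limit $\pi_\gamma$. From now on, take $\Theta_0\sim\pi_\gamma$ independent of the noise. Then $U_0=(u_1,\dots,u_m)$ and $U_1$ have the same law, and $\E\norm{U_0}^4=\cO(\gamma^2)$.

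\textbf{Disagreement.}
Applying $\bQ$ to \eqref{eq:U} and using stationarity gives
\[
(1-\rho)\norm{\bQ U_0}_{L^2}\le\gamma\norm{G_1}_{L^2},\qquad
(1-\rho)\norm{\bQ\,\E U_0}\le\gamma\norm{\E G_1}\le\gamma L\norm{U_0}_{L^2}.
\]
With a bar denoting the average over clients, it follows that
\begin{equation}\label{eq:dis}
\norm{u_k-\bar u}_{L^2}=\cO(\gamma),\qquad \E u_k=\E\bar u+\cO(\gamma^{3/2}).
\end{equation}

\textbf{Variance.}
Let $\theta_k^{\mathrm{det}}$ be the blocks of $\Td$. Set $h_k=\nabla f_k(\theta_0^{(k)})-\nabla f_k(\theta_k^{\mathrm{det}})$ and $e_k=\varepsilon_1^{(k)}(\theta_0^{(k)})$. Averaging \eqref{eq:U} shows that $\bar u-\gamma\bar h-\gamma\bar e$ has the law of $\bar u$. Since $\E[\bar e\mid\Theta_0]=0$, equating first and second moments gives
\begin{equation}\label{eq:moments}
\E\bar h=0,\qquad \E[\bar h\bar u^\top+\bar u\bar h^\top]=\gamma\,\E[\bar h\bar h^\top+\bar e\bar e^\top].
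\end{equation}
The Hessians are Lipschitz, so $\norm{h_k-\nabla^2f_k(\ts)u_k}\le c(\gamma+\norm{u_k})\norm{u_k}$. With \eqref{eq:dis}, this yields $\norm{\bar h-\bar A\bar u}_{L^2}=\cO(\gamma)$. The noise is Lipschitz and independent across clients, so $\E[\bar e\bar e^\top]=\cC/m+\cO(\gamma^{1/2})$. For $S=\E[\bar u\bar u^\top]$, the second identity in \eqref{eq:moments} becomes
\[
\bar AS+S\bar A=\frac\gamma m\,\cC+\cO(\gamma^{3/2}).
\]
By \eqref{eq:dis} and the Cauchy--Schwarz inequality, $\E[u_ku_\ell^\top]=S+\cO(\gamma^{3/2})$. This proves the first expansion.

\textbf{Bias.}
The second-order Taylor expansion of $\nabla f_k(\ts+x)$ has remainder $\cO(\norm{x}^3)$ on all of $\R^d$. Near $0$, this holds because $f_k$ is four times differentiable. Away from $0$, it holds because the third derivative is bounded. Apply the expansion at $\theta_0^{(k)}$ and at $\theta_k^{\mathrm{det}}$, and subtract:
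\[
\E h_k=\nabla^2f_k(\ts)\,\E u_k+\tfrac12\nabla^3f_k(\ts)\,\E[u_ku_k^\top]+\cO(\gamma^{3/2}).
\]
Averaging over $k$ and using \eqref{eq:dis} and \eqref{eq:moments} gives $0=\bar A\,\E\bar u+\frac12\nabla^3f(\ts)S+\cO(\gamma^{3/2})$. The second expansion follows from the value of $S$ and \eqref{eq:dis}.
\end{proof}

\end{document}
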